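\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{hyp}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\fix}{fix}
\DeclareMathOperator{\re}{Re}
\newcommand\oS{\mathsf S}
\newcommand\oI{\mathsf I}
\newcommand\oY{\mathsf Y}
\newcommand\RR{\mathbb R}
\newcommand\CC{\mathbb C}
\newcommand\PP{\mathbb P}
\newcommand\EE{\mathbb E}
\newcommand\cF{\mathcal F}
\newcommand\one{\mathbf 1}
\newcommand\ind{\mathbb I}

\title{Asynchronous Distributed Optimization under Arbitrary Activation:\\
An Exact Convergence Criterion for Random Gauss-Seidel Iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a fixed point iteration in which only a random set of blocks is refreshed at each step. Iutzeler, Bianchi, Ciblat and Hachem proved almost sure convergence when the operator is firmly non-expansive and the blocks are i.i.d. We allow the blocks to be drawn by an arbitrary process, and we determine exactly when convergence holds for every continuous, strongly quasi-non-expansive operator. The normalized conditional activation probabilities must be a square summable perturbation of a process with summable drift and positive limit. Where this condition fails, a smooth operator sends the iterates to infinity. For firmly non-expansive operators, an example in dimension four shows that the series in the criterion cannot be allowed to diverge, however slowly. As an application, the asynchronous ADMM converges without modification under drifting and history-dependent activations.
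\end{abstract}

\section{Introduction}

Consider a finite set $V$ of agents who cooperate in order to solve
\begin{equation}
\label{eq:pb}
\inf_{x\in\mathsf X}\ \sum_{v\in V}f_v(x),
\end{equation}
where $\mathsf X$ is a Euclidean space and the convex function $f_v$ is private to agent $v$. In the asynchronous Alternating Direction Method of Multipliers (ADMM) of Iutzeler \emph{et al.}~\cite{IBCH}, small groups of agents wake up at random and update their own variables. The analysis rests on a general result \cite[Th.~2]{IBCH}: if a firmly non-expansive operator has a fixed point, then updating one random block at a time leads almost surely (a.s.) to a fixed point. The successive blocks must be independent and identically distributed (i.i.d.), each having a positive probability.

This hypothesis is hard to guarantee in a network. The speeds of the machines drift, and schedulers react to what they have observed. It is therefore natural to ask which activation processes preserve convergence.

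The subsequent literature can be divided into three groups. The first keeps the i.i.d. activation and enlarges the rest of the model. Bianchi \emph{et al.}~\cite{BHI} treat averaged operators and random sets of blocks. Combettes and Pesquet \cite[Th.~3.2]{CP}, whose result is the closest to ours, treat relaxed quasi-non-expansive operators on Hilbert spaces, with errors. Rates are studied in \cite{WO} and delays in \cite{ARock,DEGAS}; see also \cite{CM} for an abstract framework with random relaxations. The second group changes the activation at the price of small steps. For instance, the cyclic and shuffled updates of \cite{CWY} use vanishing steps, unless a strong monotonicity condition holds. The third group allows Markovian or adaptive activations \cite{MCBCD,Sweeps}, but concerns descent methods. It relies on the decrease of an objective function, which is not available for the ADMM. To our knowledge, no published result characterizes the admissible activation processes.

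\noindent{\bf Contributions.} We give such a characterization, with no prior assumption of independence, stationarity or positivity. To each activation process we attach an event, described in terms of its conditional probabilities. On this event, the iterations converge for every continuous, strongly quasi-non-expansive operator. Outside it, they tend to infinity for a suitable smooth operator, up to an arbitrarily small probability (Theorem~\ref{th:main}). The first statement contains \cite[Th.~2]{IBCH}. The second shows that the criterion is the weakest possible for the type of operators considered in \cite{CP}. For the smaller class of fixed firmly non-expansive operators we do not claim a characterization, but we prove that the summability conditions cannot be replaced by any rate of divergence (Theorem~\ref{th:sharp}).

Several ideas are borrowed. The convergence proof uses the weighted norm of \cite{IBCH} with time-varying weights, in the spirit of \cite{CV}. Square summability is familiar from the theory of equivalent measures \cite{Kakutani}, \cite[Ch.~VII]{Shiryaev}, which already handles square summable perturbations of one i.i.d. law. The converse adapts tools from arbitrage theory: supermartingale deflators \cite{KK}, convex sets that are bounded in probability \cite{Yan,BS}, and duality under superlinear trading costs \cite{DS,GR}.
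\smallskip

Section~\ref{sec:act} introduces the criterion. Section~\ref{sec:main} states the main result and proves convergence. The converse occupies Section~\ref{sec:conv}. Section~\ref{sec:sharp} contains the firmly non-expansive counterexample, and Section~\ref{sec:admm} returns to Problem~\eqref{eq:pb}.

\subsection*{Notations}

We fix an integer $L\ge2$. Euclidean norms are written $\|\cdot\|$. In $\RR^L$, $\|\cdot\|_1$ is the $\ell^1$ norm, $\one$ is the vector of ones, and $\Delta$ is the probability simplex. Inequalities and square roots of vectors are taken entrywise. For $A\subset\{1,\dots,L\}$, the projection $P_A$ sets to zero the blocks whose index is not in $A$. The indicator of an event $E$ is $\ind_E$, and $\fix(\oS)$ is the set of fixed points of $\oS$.

\section{Activation Processes}
\label{sec:act}

An \emph{activation process} is any sequence $(\xi^k)_{k\ge1}$ of random non-empty subsets of $\{1,\dots,L\}$, defined on a probability space $(\Omega,\cF,\PP)$. We set $\cF_k=\sigma(\xi^1,\dots,\xi^k)$ and $\EE_k=\EE[\,\cdot\,|\cF_k]$. The $\sigma$-field $\cF_0$ is trivial, and we may assume that the process generates $\cF$. Define
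\[
p^k_\ell=\PP[\ell\in\xi^{k+1}\,|\,\cF_k],\quad
m_k=\sum_{\ell=1}^Lp_\ell^k,\quad
\pi^k=\frac{p^k}{m_k}.
\]
Then $1\le m_k\le L$ and $\pi^k\in\Delta$. When one block is activated at a time, $\pi^k=p^k$.

A \emph{reference process} is an adapted sequence $q=(q^k)_{k\ge0}$ with values in $\Delta$. Its \emph{drift} is $d^k=\EE_k[q^{k+1}]-q^k$. We denote by $\Omega(q)$ the event on which
\begin{equation}
\label{eq:crit}
\begin{gathered}
\liminf_{k\to\infty}\ \min_\ell q_\ell^k>0,\\
\sum_k\|\pi^k-q^k\|^2<\infty,\qquad \sum_k\|d^k\|<\infty .
\end{gathered}
\end{equation}

\begin{hyp}
\label{hyp:act}
There is a reference process $q$ such that $\PP[\Omega(q)]=1$.
\end{hyp}

The reference process serves only in the analysis. The agents need to know neither $q^k$ nor $p^k$.

\begin{example}[Drift]
\label{ex:drift}
Let the $\xi^k$ be independent, so that $\pi^k$ is deterministic. Suppose that $\sum_k\|\pi^k-q^k\|^2<\infty$ for a deterministic sequence $(q^k)$ in $\Delta$ that has bounded variation and a limit with positive entries. Then Assumption~\ref{hyp:act} holds. This covers the i.i.d. case, and also arbitrarily slow monotone drifts. For instance, activate one of two blocks with $p_1^k=\frac12+\frac1{4\log(k+3)}$. By \cite{Kakutani}, the law of this process is singular with respect to every i.i.d. law.
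\end{example}

\begin{example}[Reinforcement]
Activate one block at a time and let $p^{k+1}=(1-\gamma_k)p^k+\gamma_kP_{\xi^{k+1}}\one$, with arbitrary gains $\gamma_k\in(0,1)$. The reference process $q=p$ has zero drift. Thus $\Omega(q)$ is a.s. the event that no $p_\ell^k$ tends to zero.
\end{example}

\begin{example}[Interventions]
Let $(q^k)$ be as in Example~\ref{ex:drift}. At time $k$, a scheduler draws a block from $q^k$ with probability $1-\gamma_k$. Otherwise it chooses a block by any rule based on the past, for instance greedily. Assumption~\ref{hyp:act} holds if $\sum_k\gamma_k^2<\infty$, which allows infinitely many interventions.
\end{example}

\section{Gauss-Seidel Iterations under Arbitrary Activation}
\label{sec:main}

\subsection{Operators and iterations}

Let $\oY=\oY_1\times\dots\times\oY_L$ be a product of Euclidean spaces. We denote by $\mathcal S(\oY)$ the set of continuous, \emph{strongly quasi-non-expansive} operators. These are the continuous maps $\oS:\oY\to\oY$ such that $\fix(\oS)\neq\emptyset$ and, for some $\kappa>0$,
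\begin{equation}
\label{eq:sqne}
\|\oS(\zeta)-\zeta^\star\|^2\le\|\zeta-\zeta^\star\|^2-\kappa\|\oS(\zeta)-\zeta\|^2
\end{equation}
for all $\zeta\in\oY$ and $\zeta^\star\in\fix(\oS)$. Equivalently, $\oS$ is a strict under-relaxation of a continuous quasi-non-expansive operator. Recall that $\oS$ is \emph{firmly non-expansive} if $\langle\oS(\zeta)-\oS(\zeta'),\zeta-\zeta'\rangle\ge\|\oS(\zeta)-\oS(\zeta')\|^2$ for all $\zeta,\zeta'$, and that this holds for $\oS$ if and only if it holds for $\oI-\oS$. If such an operator has a fixed point, it belongs to $\mathcal S(\oY)$ with $\kappa=1$.

Given $\zeta^0\in\oY$, the random Gauss-Seidel iterations are
\begin{equation}
\label{eq:gs}
\zeta^{k+1}=\zeta^k+P_{\xi^{k+1}}\bigl(\oS(\zeta^k)-\zeta^k\bigr).
\end{equation}

\begin{theo}[Main result]
\label{th:main}
Let $(\xi^k)$ be any activation process.\\
{\it i)} Let $q$ be a reference process, $\oS\in\mathcal S(\oY)$ and $\zeta^0\in\oY$. Almost surely on $\Omega(q)$, the sequence $\zeta^k$ converges to a point of $\fix(\oS)$, and $\sum_k\|\oS(\zeta^k)-\zeta^k\|^2<\infty$.\\
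{\it ii)} There is a reference process $q_\star$ with the following property. For every $\theta>0$, there are $\zeta^0\in\RR^L$ and a $C^\infty$ operator $\oS\in\mathcal S(\RR^L)$, with $\kappa=1$ and $\fix(\oS)=\{0\}$, such that $\|\zeta^k\|\to\infty$ on $\Omega\setminus\Omega(q_\star)$, except on an event of probability at most $\theta$.

Consequently,
\[
\inf_{\oY,\,\oS,\,\zeta^0}\PP\bigl[\zeta^k\text{ tends to a fixed point}\bigr]=\max_q\ \PP[\Omega(q)].
\]
In particular, a.s. convergence holds for all $\oY$, $\oS\in\mathcal S(\oY)$ and $\zeta^0$ if and only if Assumption~\ref{hyp:act} holds.
\end{theo}

\subsection{Proof of convergence}

We use the following classical result.

\begin{lemma}[Robbins and Siegmund \cite{RS}]
\label{lem:RS}
Let $V_k$, $\alpha_k$, $\nu_k$, $\chi_k$ be non-negative adapted sequences with
$\EE_k[V_{k+1}]\le(1+\alpha_k)V_k+\nu_k-\chi_k$.
Almost surely on $\{\sum_k(\alpha_k+\nu_k)<\infty\}$, the sequence $V_k$ has a finite limit and $\sum_k\chi_k<\infty$.
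\end{lemma}

We prove Theorem~\ref{th:main}{\it i)} in four steps.

\emph{Step 1: the reference process.} Let $v_k=\EE_k\|q^{k+1}-q^k\|^2$. Since $\|q^k\|\le1$,
\[
\EE_k\bigl[1-\|q^{k+1}\|^2\bigr]\le1-\|q^k\|^2+2\|d^k\|-v_k .
\]
Moreover $\EE_k[q_\ell^{k+1}]\le q_\ell^k+\|d^k\|$. By Lemma~\ref{lem:RS}, a.s. on $\Omega(q)$, we have $\sum_kv_k<\infty$ and $q^k$ converges.

\emph{Step 2: the weights.} For $\eta\in(0,1)$, let $\Omega_\eta$ be the part of $\Omega(q)$ where $\liminf_k\min_\ell q_\ell^k>\eta$. Countably many of these events cover $\Omega(q)$, so we may fix $\eta$. Choose a $C^2$ function $\varphi:[0,1]\to[1,\infty)$ with $\varphi(s)=1/s$ on $[\eta,1]$, and set
\begin{gather*}
w_\ell^k=\varphi(q_\ell^k),\qquad c^k=\EE_k\bigl[P_{\xi^{k+1}}w^{k+1}\bigr],\\
\alpha_k=\max_\ell|\EE_k[w_\ell^{k+1}]-w_\ell^k|,\qquad
\beta_k=\max_\ell|c_\ell^k-m_k| .
\end{gather*}
By Taylor's formula, there is a constant $C$ such that $\alpha_k\le C(\|d^k\|+v_k)$ and
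\[
|c_\ell^k-p_\ell^kw_\ell^k|\le\EE_k|w_\ell^{k+1}-w_\ell^k|\le C\sqrt{v_k}.
\]
On $\Omega_\eta$ and for large $k$, we also have
\[
|p_\ell^kw_\ell^k-m_k|=m_k\frac{|\pi_\ell^k-q_\ell^k|}{q_\ell^k}\le\frac L\eta\|\pi^k-q^k\| .
\]
Hence $\sum_k(\alpha_k+\beta_k^2)<\infty$ a.s. on $\Omega_\eta$.

\emph{Step 3: an almost supermartingale.} Fix $\zeta^\star\in\fix(\oS)$. Put $t^k=\oS(\zeta^k)$, $R_k=\|t^k-\zeta^k\|$ and
\begin{align*}
V_k&=\sum_\ell w_\ell^k\|\zeta_\ell^k-\zeta_\ell^\star\|^2\ \ge\ \|\zeta^k-\zeta^\star\|^2,\\
D_\ell^k&=\|t_\ell^k-\zeta_\ell^\star\|^2-\|\zeta_\ell^k-\zeta_\ell^\star\|^2 .
\end{align*}
Inequality~\eqref{eq:sqne} reads $\sum_\ell D_\ell^k\le-\kappa R_k^2$. Together with the Cauchy-Schwarz inequality, it also gives
\[
\sum_\ell|D_\ell^k|\le R_k\|t^k+\zeta^k-2\zeta^\star\|\le2R_k\sqrt{V_k}.
\]
The squared distance of block $\ell$ to $\zeta_\ell^\star$ changes by $D_\ell^k$ if $\ell\in\xi^{k+1}$, and is unchanged otherwise. Using $w_\ell^k\ge1$ and $m_k\ge1$, we get
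\begin{align*}
\EE_k[V_{k+1}]
&=\sum_\ell\EE_k[w_\ell^{k+1}]\,\|\zeta_\ell^k-\zeta_\ell^\star\|^2+\sum_\ell c_\ell^kD_\ell^k\\
&\le(1+\alpha_k)V_k-\kappa R_k^2+2\beta_kR_k\sqrt{V_k}\\
&\le\Bigl(1+\alpha_k+\frac{2\beta_k^2}\kappa\Bigr)V_k-\frac\kappa2R_k^2 .
\end{align*}
By Lemma~\ref{lem:RS}, a.s. on $\Omega_\eta$, $V_k$ converges and $\sum_kR_k^2<\infty$. In particular, $(\zeta^k)$ is bounded.

\emph{Step 4: conclusion.} Almost surely on $\Omega_\eta$, $w^k$ tends to some $w^\infty\ge\one$, and Step~3 applies to all $\zeta^\star$ in a countable dense subset of $\fix(\oS)$. Fix such an outcome, and define the norm $N(\zeta)=(\sum_\ell w_\ell^\infty\|\zeta_\ell\|^2)^{1/2}$. Then $N(\zeta^k-\zeta^\star)$ converges for these $\zeta^\star$. By the triangle inequality, it converges for all $\zeta^\star\in\fix(\oS)$. Let $\bar\zeta$ be a cluster point of $(\zeta^k)$. Since $R_k\to0$ and $\oS$ is continuous, $\bar\zeta\in\fix(\oS)$. Therefore $N(\zeta^k-\bar\zeta)$ converges, and its limit must be zero. \hfill$\blacksquare$

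\begin{remark}
This proof is valid for any filtration to which $(\xi^k)$ is adapted. The probabilities may thus depend on external variables, such as the loads of the machines.
\end{remark}

\section{Necessity of the Criterion}
\label{sec:conv}

We now prove Theorem~\ref{th:main}{\it ii)}. In terms of the squared coordinates of the iterates, the search for a divergent operator becomes a convex control problem. Where no control diverges, the Lagrange multipliers of this problem provide a reference process.

\subsection{A control problem}

Consider the set
\[
B=\bigl\{a\in\RR^L:\ \langle\one,a\rangle+\|a\|^2\le0\bigr\}.
\]
It is the closed ball with center $-\one/2$ and radius $\sqrt L/2$. It contains $0$, its elements satisfy $a\ge-L\one$, and its support function is
\begin{equation}
\label{eq:h}
h(c)=\max_{a\in B}\langle a,c\rangle=\tfrac12\bigl(\sqrt L\|c\|-\langle\one,c\rangle\bigr)\ge0 .
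\end{equation}
A \emph{control} is an adapted sequence $a=(a^k)_{k\ge0}$ with values in $B$. Its \emph{state} is defined by
\[
y^0=\one,\qquad y^{k+1}=y^k+P_{\xi^{k+1}}a^k .
\]
The control is \emph{admissible} if $y^k\ge0$ a.s. for all $k$. We write $E(a)$ for the event $\{\|y^k\|_1\to\infty\}$.

A \emph{history} of length $k$ is a value $u$ of $(\xi^1,\dots,\xi^k)$ that has positive probability. There are finitely many histories of each length. We write $a_u$ and $y_u$ for the values of $a^k$ and $y^k$ on $u$, and $uA$ for the word $u$ followed by the set $A$.

The first lemma turns a control, which depends on the whole past, into a single operator.

\begin{lemma}
\label{lem:real}
Let $a$ be admissible and $\theta>0$. There are $\zeta^0\in\RR^L$ and a $C^\infty$ operator $\oS\in\mathcal S(\RR^L)$, with $\kappa=1$ and $\fix(\oS)=\{0\}$, such that $\|\zeta^k\|\to\infty$ on $E(a)$, except on an event of probability at most $\theta$.
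\end{lemma}

\begin{proof}
By Egorov's theorem, there are deterministic numbers $r_k\to\infty$, with $r_0=0$, such that the event $E'=\{\forall k,\ \|y^k\|_1\ge r_k\}$ satisfies $\PP[E(a)\setminus E']\le\theta$. Let $\mathcal T$ be the tree of the histories along which none of these inequalities has yet failed.

We first perturb the control so that the state determines the history. Set $\tilde y_u=\one$ for the empty history, and go through $\mathcal T$ in order of increasing length. For $u$ of length $k$, choose $\tilde a_u$ in the interior of $B$ with $\|\tilde a_u-a_u\|<2^{-k-1}$, and set
\[
\tilde y_{uA}=\tilde y_u+P_A\tilde a_u\qquad(A\neq\emptyset).
\]
We require these points to differ from each other and from the finitely many points already defined. Since $P_A\neq0$, and $P_A\neq P_{A'}$ for $A\ne A'$, this removes finitely many proper affine subspaces from a non-empty open set. The choice is therefore possible. By construction, $\|\tilde y_u-y_u\|\le1$.

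For $u\in\mathcal T$, define
\[
X_u=\sqrt{\tilde y_u+(L+1)\one},\quad
T_u=\sqrt{\tilde y_u+\tilde a_u+(L+1)\one}.
\]
Both are well defined, because $\tilde y_u\ge-\one$ and $\tilde a_u\ge-L\one$. As $X_u\ge\one$, we have $\|T_u-X_u\|\le\|\tilde a_u\|$. Hence
\begin{align*}
2\bigl(\|T_u\|^2-\langle T_u,X_u\rangle\bigr)
&=\|T_u\|^2-\|X_u\|^2+\|T_u-X_u\|^2\\
&\le\langle\one,\tilde a_u\rangle+\|\tilde a_u\|^2<0 .
\end{align*}
The points $X_u$ are distinct. Since $r_k\to\infty$, a bounded set contains only finitely many of them. We can thus choose disjoint open balls centered at the $X_u$, of radii at most one, such that $\langle T_u,x\rangle>\|T_u\|^2$ for all $x$ in the ball indexed by $u$. Let $\phi_u$ be a smooth function with values in $[0,1]$, supported in this ball, with $\phi_u(X_u)=1$. Set
\[
\oS(x)=\sum_{u\in\mathcal T}\phi_u(x)\,T_u .
\]
The sum is locally finite, so $\oS$ is smooth. Whenever $\oS(x)\neq0$, we have $\langle\oS(x),x\rangle>\|\oS(x)\|^2$. It follows that $\fix(\oS)=\{0\}$ and that \eqref{eq:sqne} holds with $\kappa=1$.

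Take $\zeta^0=\sqrt{L+2}\,\one$. We have $\oS(X_u)=T_u$, and $X_{uA}=X_u+P_A(T_u-X_u)$ when $uA\in\mathcal T$. By induction, $\zeta^k=X_{(\xi^1,\dots,\xi^k)}$ for all $k$, a.s. on $E'$. This sequence tends to infinity.
\end{proof}

\subsection{Dual weights}

If $a_1,a_2,\dots$ are admissible controls with states $y_1,y_2,\dots$, then $\sum_{j\ge1}2^{-j}a_j$ is admissible, with state $\sum_{j\ge1}2^{-j}y_j$. This state tends to infinity a.s. on each $E(a_j)$. Mixing a maximizing sequence, we obtain an admissible control $a_\star$ that maximizes $\PP[E(a)]$. Mixing once more shows that $E(a)\subset E(a_\star)$ a.s. for every admissible $a$. We set
\[
\Omega_\star=\Omega\setminus E(a_\star).
\]
By Lemma~\ref{lem:real}, it remains to find $q_\star$ such that $\Omega_\star\subset\Omega(q_\star)$ a.s. The next lemma is an instance of the results of \cite{Yan,BS}, and we include its proof.

\begin{lemma}
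\label{lem:Z}
There is a random variable $Z$ with values in $[0,1]$, a.s. positive on $\Omega_\star$, such that $\EE[Z\|y^n\|_1]\le1$ for every $n$ and every admissible control.
\end{lemma}

\begin{proof}
Let $\mathcal K\subset L^2(\PP)$ be the set of all variables $\ind_{\Omega_\star}\|y^n\|_1$, where $n$ and the admissible control vary. A control may be set to zero from time $n$ on, which freezes its state. Also, $\|\cdot\|_1$ is linear on non-negative vectors. Hence $\mathcal K$ is convex.

Suppose that $\mathcal K$ is not bounded in probability. Then there are $\theta>0$ and admissible controls $a_j$, with states frozen from times $n_j$ on, such that each event $\Omega_\star\cap\{\|y_j^{n_j}\|_1\ge4^j\}$ has probability at least $\theta$. On the $j$th event, the state $y$ of $\sum_j2^{-j}a_j$ satisfies $\liminf_k\|y^k\|_1\ge2^j$. With probability at least $\theta$, infinitely many of these events occur, and then $\|y^k\|_1\to\infty$. This contradicts the definition of $\Omega_\star$.

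For each $j\ge1$, we can therefore find $M_j\ge1$ with $\PP[X>M_j]\le2^{-j}$ for all $X\in\mathcal K$. The set $\mathcal Z_j=\{Z:0\le Z\le1,\ \EE Z\ge1-2^{-j}\}$ is convex and weakly compact in $L^2(\PP)$. It contains $\ind_{\{X\le M_j\}}$ for each $X\in\mathcal K$. By the minimax theorem,
\[
\min_{Z\in\mathcal Z_j}\sup_{X\in\mathcal K}\EE[ZX]=\sup_{X\in\mathcal K}\min_{Z\in\mathcal Z_j}\EE[ZX]\le M_j .
\]
Let $Z_j$ attain the minimum on the left. Since $\PP[Z_j=0]\le2^{-j}$, the variable $Z=\ind_{\Omega_\star}\sum_j2^{-j}Z_j/M_j$ has the required properties.
\end{proof}

\begin{lemma}
\label{lem:dual}
There is an $\RR^L$-valued process $(w^k)$ whose entries are supermartingales, such that $w^k\ge\EE_k[Z]\one$ and
\[
\sum_k\EE[h(c^k)]\le1,\quad\text{where }c^k=\EE_k\bigl[P_{\xi^{k+1}}w^{k+1}\bigr].
\]
\end{lemma}

\begin{proof}
Fix $n$. Consider the maximization of $\EE[Z\langle\one,y^n\rangle]$ over the controls $(a^k)_{k<n}$, subject to $y^k\ge0$ for $1\le k\le n$. This is a finite-dimensional convex program, and its value is at most one by Lemma~\ref{lem:Z}. The zero control satisfies the state constraints strictly. By Lagrange duality under Slater's condition, there are $\cF_k$-measurable vectors $\mu^k\ge0$ such that
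\begin{equation}
\label{eq:lag}
\EE\Bigl[Z\langle\one,y^n\rangle+\sum_{k=1}^n\langle\mu^k,y^k\rangle\Bigr]\le1
\end{equation}
for every control, admissible or not. Put $\mu^0=0$ and
\[
w^k=\EE_k\Bigl[Z\one+\sum_{j=k}^n\mu^j\Bigr],\qquad0\le k\le n .
\]
The entries of $w^k$ are supermartingales, bounded below by $\EE_k[Z]$. Substituting $y^k=\one+\sum_{j<k}P_{\xi^{j+1}}a^j$, the left-hand side of \eqref{eq:lag} becomes $\langle\one,w^0\rangle+\sum_{k<n}\EE\langle a^k,c^k\rangle$. Maximizing over $a^k\in B$ on each history yields
\[
\langle\one,w^0\rangle+\sum_{k<n}\EE[h(c^k)]\le1 .
\]
In particular, $\EE[w_\ell^k]\le w_\ell^0\le1$. The value of $w_\ell^k$ on a history $u$ is thus at most $1/\PP[u]$, whatever $n$. By diagonal extraction, all these values converge along a sequence $n\to\infty$. The supermartingale inequalities, the lower bounds, and the bound on each partial sum of $\sum_k\EE[h(c^k)]$ each involve finitely many values. They pass to the limit.
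\end{proof}

\subsection{Construction of the reference process}

Let $w^k$ and $c^k$ be given by Lemma~\ref{lem:dual}, and let $s^k=\sqrt{w^k}$. Define $\Psi:[0,\infty)^L\to\Delta$ by
\[
\Psi_\ell(s)=\frac{s_\ell^{-2}}{\sum_js_j^{-2}}
\]
on $(0,\infty)^L$, and by $\Psi(s)=\one/L$ on the boundary. We set $q_\star^k=\Psi(s^k)$ and check the three conditions in \eqref{eq:crit}, a.s. on $\Omega_\star$.

\emph{Positivity.} The non-negative supermartingales $w_\ell^k$ have finite limits. These limits are at least $\lim_k\EE_k[Z]=Z$, which is positive on $\Omega_\star$. There, $s^k$ converges in $(0,\infty)^L$, so $q_\star^k$ has a limit with positive entries.

\emph{Summable drift.} By Jensen's inequality, the entries of $s^k$ are supermartingales. The vectors $\delta^k=s^k-\EE_k[s^{k+1}]$ are thus non-negative, and $\EE\sum_k\|\delta^k\|_1\le\|s^0\|_1$. Since $\EE_k\|s^{k+1}\|^2\le\|s^k\|^2$, we also have
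\[
H_k:=\EE_k\|s^{k+1}-s^k\|^2\le2\langle s^k,\delta^k\rangle .
\]
Therefore $\sum_k(\|\delta^k\|+H_k)<\infty$ a.s. For each compact set $K\subset(0,\infty)^L$, there is a constant $C$ such that
\[
\|\Psi(s')-\Psi(s)-\Psi'(s)(s'-s)\|\le C\|s'-s\|^2
\]
for all $s\in K$ and $s'\ge0$. This follows from Taylor's formula when $s'$ is close to $s$, and from the boundedness of $\Psi$ otherwise. On $\Omega_\star$, the sequence $s^k$ eventually stays in such a set. The drift of $q_\star$ is then $O(\|\delta^k\|+H_k)$, which is summable.

\emph{Square summable distance.} Let $\bar c_k=\langle\one,c^k\rangle/L$. By \eqref{eq:h},
\[
L\|c^k-\bar c_k\one\|^2=L\|c^k\|^2-\langle\one,c^k\rangle^2\le4\sqrt L\,\|c^k\|\,h(c^k).
\]
The right-hand side is a.s. summable, by Lemma~\ref{lem:dual} and because $0\le c^k\le w^k$. Next, by the Cauchy-Schwarz inequality,
\begin{align*}
|c_\ell^k-p_\ell^kw_\ell^k|
&\le\EE_k\bigl[|s_\ell^{k+1}-s_\ell^k|\,(s_\ell^{k+1}+s_\ell^k)\bigr]\\
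&\le2s_\ell^k\sqrt{H_k}.
\end{align*}
Hence $(p_\ell^kw_\ell^k-\bar c_k)_k$ is a.s. square summable. On $\Omega_\star$, we may divide by $w_\ell^k$ for large $k$. This gives $p^k=\gamma_kq_\star^k+e^k$, where $\gamma_k=\bar c_k\sum_j1/w_j^k$ and $\sum_k\|e^k\|^2<\infty$. Summing the entries gives $m_k=\gamma_k+\langle\one,e^k\rangle$. Thus
\[
\pi^k-q_\star^k=\frac{e^k-\langle\one,e^k\rangle q_\star^k}{m_k}
\]
is square summable.

We have shown that $\Omega_\star\subset\Omega(q_\star)$ a.s. Applying Lemma~\ref{lem:real} to $a_\star$ completes the proof of Theorem~\ref{th:main}. \hfill$\blacksquare$

\begin{remark}
The criterion is also exact for firmly non-expansive operators that may depend on the past. Replace $\oS$ in \eqref{eq:gs} by an $\cF_k$-measurable linear firmly non-expansive operator $\oS^k$. Under Assumption~\ref{hyp:act}, Steps 1--3 with $\zeta^\star=0$ show that the iterates are a.s. bounded. Conversely, the divergent iterates of Theorem~\ref{th:main}{\it ii)} are reproduced by $\oS^k=tt^T/\langle t,\zeta^k\rangle$, where $t=\oS(\zeta^k)$, and $\oS^k=0$ if $t=0$. This matrix is symmetric with eigenvalues in $[0,1]$, hence firmly non-expansive.
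\end{remark}

\subsection{Independent activations}

\begin{coro}
Let the $\xi^k$ be independent. If the condition of Example~\ref{ex:drift} holds, the iterations converge a.s. to a fixed point for all $\oS\in\mathcal S(\oY)$ and all $\zeta^0$. If it fails, then for every $\theta>0$ there are a smooth $\oS\in\mathcal S(\RR^L)$ and $\zeta^0$ such that $\PP[\|\zeta^k\|\to\infty]\ge1-\theta$.
\end{coro}

\begin{proof}
By Theorem~\ref{th:main}, it suffices to show that the condition holds whenever $\PP[\Omega(q)]>0$ for some $q$. Given $C$, $\eta>0$ and $k_0$, let $\tau$ be the first $k$ such that either $\sum_{j\le k}(\|\pi^j-q^j\|^2+\|d^j\|)>C$, or $k\ge k_0$ and $\min_\ell q_\ell^k<\eta$. This is a stopping time. For suitable constants, $b_k=\PP[\tau>k]$ decreases to some $b>0$.

Let $\bar q^k=\EE[q^k\,|\,\tau>k]$. Then $\bar q^k\ge\eta\one$ for $k\ge k_0$. Since $\pi^k$ is deterministic, Jensen's inequality gives $\sum_k\|\pi^k-\bar q^k\|^2\le C/b$. Finally,
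\[
b_{k+1}\bar q^{k+1}-b_k\bar q^k=\EE[d^k\ind_{\{\tau>k\}}]-\EE[q^{k+1}\ind_{\{\tau=k+1\}}],
\]
so the total variation of $(b_k\bar q^k)$ is at most $C+1$. As $(1/b_k)$ is monotone and bounded, $(\bar q^k)$ has bounded variation.
\end{proof}

\section{A Firmly Non-Expansive Counterexample}
\label{sec:sharp}

The operator of Lemma~\ref{lem:real} need not be non-expansive. One might hope that, for a fixed firmly non-expansive operator, convergence of $p^k$ to a positive limit is enough. This is false, even when the variation of $p^k$ and its accumulated squared distance to the limit both grow arbitrarily slowly.

\begin{theo}
\label{th:sharp}
Let $(\psi_k)$ be non-negative, non-decreasing and unbounded. There are a firmly non-expansive operator $\oS$ on $\RR^2\times\RR^2$ with $\fix(\oS)\neq\emptyset$, a point $\zeta^0$, and a sequence $\varepsilon_k\to0$ in $[-\frac14,\frac14]$ satisfying
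\begin{equation}
\label{eq:psi}
k\varepsilon_k^2+\sum_{j\le k}\bigl(\varepsilon_j^2+|\varepsilon_{j+1}-\varepsilon_j|\bigr)\le\psi_k\quad\text{for all }k,
\end{equation}
with the following property. If single blocks are activated independently with $p^k=(\frac12+\varepsilon_k,\frac12-\varepsilon_k)$, then $(\zeta^k)$ is a.s. unbounded.
\end{theo}

By Theorem~\ref{th:main}, convergence holds as soon as one of $\sum_j\varepsilon_j^2$ and $\sum_j|\varepsilon_{j+1}-\varepsilon_j|$ is finite. The construction nests slower and slower rotations. Slow rotations are the known worst cases of the proximal point algorithm \cite{GY}.

Identify $\RR^2$ with $\CC$. Let $\mathcal G$ be the set of maps $G:\CC\to\CC$ such that $G(0)=0$ and
\[
\langle G(z)-G(z'),z-z'\rangle\ge2|G(z)-G(z')|^2
\]
for all $z,z'$. This set is convex and closed under pointwise limits. Each $G\in\mathcal G$ is $\frac12$-Lipschitz, and $\oI-G$ is firmly non-expansive. The \emph{orbit} of $G$ is defined by $z^0=1$ and $z^{k+1}=z^k-G(z^k)$. It stays in the unit disc, converges to a zero of $G$, and satisfies $\sum_k|G(z^k)|^2\le1$. For these facts and for the calculus of monotone operators used below, see \cite{BC}.

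\begin{lemma}
\label{lem:rot}
Let $G\in\mathcal G$ vanish only at $0$, and let $\eta\in(0,1)$. There is $r>0$ such that the following holds for every large integer $N$. There is $\tilde G\in\mathcal G$, vanishing only at $0$, with $|\tilde G(z)-G(z)|\le\eta(1+|z|)$, whose orbit satisfies
\[
(-1)^j\re z^{t+jN}\ge2r\qquad(0\le j\le N)
\]
for some integer $t\in[N^2,2N^2]$.
\end{lemma}

\begin{proof}
The operator $G^{-1}$ is maximal monotone and $2$-strongly monotone. So is $G^{-1}+\eta\,\partial|\cdot|$, because $\partial|\cdot|$ has full domain. The inverse $G^\circ$ of this sum is therefore defined everywhere and belongs to $\mathcal G$. Its zero set is the disc $D=\{|z|\le\eta\}$. For each $z$ we have $G^\circ(z)=G(z-\eta v)$ for some $|v|\le1$, so $|G^\circ-G|\le\eta/2$.

The orbit $(\bar z^k)$ of $(1-\eta)G^\circ$ converges to some $z^\star\in D$. We claim that $|z^\star|=\eta$. Suppose that $g=(1-\eta)G^\circ(z)$ is non-zero. Comparing $z$ with the zero $\eta g/|g|$ gives $\langle g,z-\eta g/|g|\rangle\ge|g|^2$. Hence $\langle g,z-g\rangle\ge\eta|g|$, and $|z-g|\ge\eta$. The orbit thus never enters the interior of $D$, which proves the claim.

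Set $b=2\pi^2/\eta$ and $r=\eta e^{-3b}/8$, and fix $K$ with $|\bar z^K-z^\star|\le r$. For an integer $N$, define
\begin{gather*}
\omega=\exp(\mathrm i\pi/N-b/N^2),\\
\tilde G(z)=(1-\eta)G^\circ(z)+(1-\omega)z .
\end{gather*}
As $N\to\infty$, we have $N^2\re(1-\omega)\to b+\pi^2/2$ and $(2/\eta)N^2|1-\omega|^2\to b$. So for large $N$, the map $z\mapsto(1-\omega)z/\eta$ belongs to $\mathcal G$. By convexity, $\tilde G\in\mathcal G$. Moreover, $|\tilde G(z)-G^\circ(z)|\le\eta|z|$, and $\langle\tilde G(z),z\rangle>0$ for $z\neq0$.

Let $(z^k)$ be the orbit of $\tilde G$. Since $\omega\to1$, we have $|z^K-z^\star|\le2r$ for large $N$. On $D$, the non-expansive map $\oI-\tilde G$ is the multiplication by $\omega$, which leaves $D$ invariant. Consequently,
\[
|z^k-\omega^{k-K}z^\star|\le2r\qquad(k\ge K).
\]
Take $N\ge3$ with $N^2\ge K$. There is an integer $t\in[N^2,N^2+2N]$ such that $\omega^{t-K}z^\star$ has its argument in $[-\pi/3,\pi/3]$. For $0\le j\le N$, we have $t+jN\le3N^2$, and so
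\[
(-1)^j\re\bigl(\omega^{t+jN-K}z^\star\bigr)\ge\tfrac12\eta e^{-3b}=4r .
\]
The last two inequalities give the result.
\end{proof}

\noindent\emph{Proof of Theorem~\ref{th:sharp}.}
Start from $G_0(z)=z/2$, $\eta_1=1/2$ and $N_0=1$. At stage $n\ge1$, apply Lemma~\ref{lem:rot} to $G_{n-1}$ and $\eta_n$. This gives $r_n$, and we put $C_n=4n^2/r_n^2+2n/r_n$. Then choose $N_n$ large enough for the lemma, and such that
\[
N_n\ge2N_{n-1},\quad \frac n{r_nN_n}\le\frac1{4n},\quad \psi_{N_n^2-1}\ge\sum_{i\le n}C_i .
\]
The lemma provides $G_n$ and $t_n$. Finally, set $\eta_{n+1}=\min\{\eta_n/2,\ r_n/(12N_n^2)\}$.

The maps $G_n$ converge pointwise to some $G\in\mathcal G$, and $|G-G_n|\le4\eta_{n+1}$ on the unit disc. By non-expansiveness, the orbits of $G$ and $G_n$ differ by at most $12N_n^2\eta_{n+1}\le r_n$ up to time $3N_n^2$. The orbit $(z^k)$ of $G$ thus satisfies
\begin{equation}
\label{eq:osc}
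(-1)^j\re z^{t_n+jN_n}\ge r_n\qquad(n\ge1,\ 0\le j\le N_n).
\end{equation}
The windows $W_n=[t_n,t_n+N_n^2)$ are disjoint. For $0\le j<N_n$, set
\[
\varepsilon_k=\frac{(-1)^jn}{r_nN_n}\quad\text{if }t_n+jN_n\le k<t_n+(j+1)N_n,
\]
and set $\varepsilon_k=0$ outside the windows. Then $|\varepsilon_k|\le1/4$ and $\varepsilon_k\to0$. Window $n$ contributes at most $3n^2/r_n^2$, $n^2/r_n^2$ and $2n/r_n$ to the three terms of \eqref{eq:psi}, and it contributes nothing when $k<N_n^2-1$. Hence \eqref{eq:psi} holds. Since $G(z^k)=z^k-z^{k+1}$, telescoping and \eqref{eq:osc} give
\begin{equation}
\label{eq:gain}
\sum_{k\in W_n}\varepsilon_k\re G(z^k)\ge2n .
\end{equation}

On $\CC\times\CC$, define
\[
\oS(\zeta)=\zeta-\bigl(G(\zeta_1+\zeta_2),\,G(\zeta_1+\zeta_2)\bigr).
\]
The inequality defining $\mathcal G$ says that $\oI-\oS$ is firmly non-expansive. So is $\oS$, and $\oS(0)=0$. Take $\zeta^0=(1,0)$. Whichever blocks are activated, $\zeta_1^k+\zeta_2^k=z^k$. It follows that
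\[
\zeta_1^k=\frac{1+z^k}2-\sum_{j<k}\varepsilon_jG(z^j)-M_k,
\]
where $M_k=\sum_{j<k}(\ind_{\{1\in\xi^{j+1}\}}-p_1^j)G(z^j)$. This martingale is bounded in $L^2$, so it converges a.s. The deterministic sum is unbounded by \eqref{eq:gain}. Therefore $(\zeta^k)$ is a.s. unbounded. \hfill$\blacksquare$

\section{Application to the Asynchronous ADMM}
\label{sec:admm}

We return to Problem~\eqref{eq:pb}. As in \cite{IBCH}, the agents are grouped into non-empty components $A_1,\dots,A_L\subset V$.

\begin{hyp}
\label{hyp:f}$ $\\
{\it i)} Each $f_v$ is closed, proper and convex, and $0\in\sum_v\partial f_v(\bar x)$ for some $\bar x\in\mathsf X$.\\
{\it ii)} The components cover $V$, and the graph linking two agents when they share a component is connected.
\end{hyp}

Let $\oY_\ell=\mathsf X^{A_\ell}$. For $x\in\mathsf X^V$, put $f(x)=\sum_vf_v(x(v))$, and let $Mx\in\oY$ be the list of the restrictions of $x$ to the components. Fix $\rho>0$. Each $\zeta\in\oY$ is uniquely written $\zeta=\lambda+\rho z$, where every $z_\ell$ is constant on $A_\ell$ and every $\lambda_\ell$ sums to zero on $A_\ell$. Define
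\begin{align*}
\mathsf x(\zeta)&=\argmin_{x\in\mathsf X^V}\ f(x)+\langle\lambda,Mx\rangle+\frac\rho2\|Mx-z\|^2,\\
\oS(\zeta)&=\lambda+\rho M\mathsf x(\zeta).
\end{align*}
By \cite[Lemmas 3 and 4]{IBCH} and \cite{EB}, $\oS$ is the resolvent of a Douglas-Rachford operator, and is firmly non-expansive. Each entry $\mathsf x(\zeta)(v)$ is a proximity operator of $f_v$ applied to a linear function of $\zeta$. In particular, $\mathsf x$ is continuous.

The asynchronous ADMM of \cite{IBCH} is iteration~\eqref{eq:gs} for this operator. At step $k+1$, each agent $v$ of an active component sets $x^{k+1}(v)=\mathsf x(\zeta^k)(v)$, and the other agents keep their estimates.

\begin{theo}
Under Assumptions~\ref{hyp:act} and~\ref{hyp:f}, for every $\rho>0$ and every initial value, the estimates $x^k(v)$ of all agents converge a.s. to a common minimizer of~\eqref{eq:pb}.
\end{theo}

\begin{proof}
We first find a fixed point. Choose $g(v)\in\partial f_v(\bar x)$ with $\sum_vg(v)=0$. Consider the vectors $M^*\lambda$, where every block of $\lambda$ sums to zero. They form a subspace whose orthogonal complement consists of the functions that are constant on each component. By connectivity, these are the constant functions. Hence $g=-M^*\lambda$ for such a $\lambda$. If $x$ is the constant function $\bar x$, the point $\zeta=\lambda+\rho Mx$ satisfies $\mathsf x(\zeta)=x$, and so it is fixed.

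By Theorem~\ref{th:main}, $\zeta^k$ converges a.s. to a fixed point $\zeta^\star=\lambda^\star+\rho z^\star$. Let $x^\star=\mathsf x(\zeta^\star)$. The equality $\oS(\zeta^\star)=\zeta^\star$ reads $Mx^\star=z^\star$. Thus $x^\star$ is constant, and $-M^*\lambda^\star\in\partial f(x^\star)$. Summing this inclusion over $v$ shows that the value of $x^\star$ minimizes \eqref{eq:pb}.

Finally, \eqref{eq:crit} implies $\liminf_kp_\ell^k>0$ for every $\ell$. By the conditional Borel-Cantelli lemma, every component is a.s. activated infinitely often. Since $\mathsf x(\zeta^k)\to x^\star$, we conclude that $x^k\to x^\star$.
\end{proof}

\end{document}
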